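\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\hh}{\mathfrak h}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{A Jacobi condition for the particle approximation of\\
fully coupled mean-field FBSDEs with jumps}
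\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

We ask which solutions of a fully coupled mean-field forward-backward SDE with jumps can be approximated by the corresponding system of $N$ particles. The coefficients are deterministic, have bounded continuous derivatives, and are monotone in a particle's own variables. The pairwise interaction may be arbitrarily strong, except for the dependence of the noise coefficients on the martingale integrands of the other particles. Call a time $s$ conjugate if the linearized equation on $[s,T]$, started from zero, has a nonzero solution. If there is no conjugate time, the particle equations can be solved up to an error $o(N^{-1/2})$ within $L^2$-distance $O(N^{-1/2})$ of independent copies of the mean-field solution. We prove the converse when $0$ is not conjugate, the noise coefficients do not depend on the martingale integrands, and the diffusion matrix is continuous in time and of full rank. Suppose in addition that the noise is additive and that the other coefficients are $C^{1,1}$ in the states and free of the integrands. Then a conjugate time keeps every exact particle solution at distance at least of order $N^{-1/3}$, and any faster convergence forces a central limit theorem at scale $N^{-1/2}$. The exponent $1/3$ is attained by an example in which the mean-field equation and all particle systems are uniquely solvable.

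\medskip
\noindent{\bf AMS Subject classification:} 60H10; 60F05; 60K35; 91A16

\noindent{\bf Keywords:} Mean-field forward-backward SDE with jumps; propagation of chaos; conjugate time; adjoint equation; central limit theorem.

\section{Introduction}

Mean-field backward SDEs were introduced as limits. Buckdahn, Djehiche, Li and Peng \cite{BDLP} derived them, in the decoupled case, from an approximation with $N$ samples. They proved the rate $N^{-1/2}$ and identified the fluctuations. The equations were then studied in their own right, starting with \cite{BLP}. Li and Min \cite{LM} treated fully coupled mean-field forward-backward SDEs (FBSDEs, for short) with jumps by the continuation method of Peng and Wu \cite{PW}. They assume monotonicity in a particle's own variables, strong enough to dominate the interaction. Their Example 3.2 shows that without this assumption a resonance of the means can destroy solvability. Feng and Garry \cite{FG} have since allowed general dependence on the law and infinite jump activity, again under monotonicity.

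On the other hand, convergence of particle systems is known in several situations where the problem is globally stable. For backward equations see \cite{LT1,PST,GHW}. For coupled equations under a smallness or monotonicity condition see \cite{LT2,JT}. For mean field games with a smooth solution of the master equation see \cite{CDLL}, and \cite{DLR} for the central limit theorem. Outside these situations a mean-field FBSDE can have many solutions \cite{CD}. Case studies \cite{NST,CDFP,DFT,BZ} show that finite systems may ignore some of them.

Our aim is a criterion, in terms of one given mean-field solution, for the approximation of that solution at the rate of \cite{BDLP}. We consider
\begin{equation}\label{mf}
\left\{
\begin{aligned}
dX_t&=E'[b(t,\Theta_t,\Theta_t')]dt+E'[\sigma(t,\Theta_t,\Theta_t')]dB_t
 +\int_EE'[h(t,\Theta_t,\Theta_t')(e)]\widetilde\mu(dt,de),\\
-dY_t&=E'[f(t,\Theta_t,\Theta_t')]dt-Z_tdB_t-\int_EK_t(e)\widetilde\mu(dt,de),\\
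X_0&=a,\qquad Y_T=E'[\Phi(X_T,X_T')],
\end{aligned}
\right.
\end{equation}
where $a\in\R^n$, $\Theta_t=(X_{t-},Y_{t-},Z_t,K_t)$, and $E'$ integrates an independent copy $\Theta'$. Write $\av_j=N^{-1}\sum_{j=1}^N$. The particle system, driven by independent copies $(B^i,\mu^i)$ of the noise, is
\begin{equation}\label{ps}
\left\{
\begin{aligned}
dX^{N,i}_t&=\av_jb^{ij}_t\,dt+\av_j\sigma^{ij}_t\,dB^i_t+\int_E\av_jh^{ij}_t(e)\widetilde\mu^i(dt,de),\\
-dY^{N,i}_t&=\av_jf^{ij}_t\,dt-\sum_jZ^{ij}_tdB^j_t-\sum_j\int_EK^{ij}_t(e)\widetilde\mu^j(dt,de),\\
X^{N,i}_0&=a,\qquad Y^{N,i}_T=\av_j\Phi(X^{N,i}_T,X^{N,j}_T),
\end{aligned}
\right.
\end{equation}
where $\Theta^{N,i}_t=(X^{N,i}_{t-},Y^{N,i}_{t-},Z^{ii}_t,K^{ii}_t)$, $b^{ij}_t=b(t,\Theta^{N,i}_t,\Theta^{N,j}_t)$, and likewise for $\sigma,h,f$. Throughout, the coefficients have bounded continuous derivatives and are monotone in the unprimed variables; see (H2.1) and (H2.2). We ask this monotonicity to dominate only the dependence of $(\sigma,h)$ on $(Z',K')$.

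Independent copies of any solution $\Theta$ of (\ref{mf}) satisfy (\ref{ps}) up to an error $O(N^{-1/2})$, which is as large as the fluctuations themselves. We say that $\Theta$ is \emph{$\sqrt N$-approximable} if a correction of size $O(N^{-1/2})$ reduces this error to $o(N^{-1/2})$. This holds in particular if exact solutions of (\ref{ps}) converge to $\Theta$ at rate $N^{-1/2}$. We call $s$ a \emph{conjugate time} if the linearization of (\ref{mf}) on $[s,T]$, with zero initial value, has a nonzero solution. We call $\Theta$ \emph{nondegenerate} if $0$ is not conjugate. The results are as follows.
\begin{enumerate}
\item A solution with no conjugate time is $\sqrt N$-approximable (Theorem \ref{th3}). Under the monotonicity assumption of \cite{LM} this gives a central limit theorem for the exact particle system (Corollary \ref{cor}).
\item Let $(\sigma,h)$ be free of the martingale integrands, and let $\sigma$ be continuous in time and of full rank along $\Theta$. Then a nondegenerate $\Theta$ is $\sqrt N$-approximable \emph{if and only if} it has no conjugate time (Theorem \ref{th4}).
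\item Suppose also that the noise is additive and that $b,f,\Phi$ are $C^{1,1}$ in the states and free of the integrands. If a nondegenerate $\Theta$ has a conjugate time, exact particle solutions stay at distance at least of order $N^{-1/3}$ from it. If they converge faster, their empirical measures have Gaussian fluctuations at scale $N^{-1/2}$ (Theorem \ref{th5}). The exponent $1/3$ is optimal (Proposition \ref{sharp}).
\end{enumerate}
So unique solvability of (\ref{mf}) and of its linearization does not justify the usual particle approximation. The mean-field equation is tested only at time $0$. The particles receive new sampling noise at every time $s$, and their response solves the linearized equation on $[s,T]$. The absence of conjugate times does not by itself imply convergence of \emph{exact} particle solutions; see Example \ref{ex3}.

The closest earlier result that we know is due to Huang and Zhou \cite{HZ}. For linear-quadratic $N$-player games they characterize asymptotic solvability by the global solvability of a nonsymmetric Riccati equation, and show that this is more than solvability of the mean-field problem. Theorem \ref{th4} is a nonlinear counterpart for (\ref{ps}). Nondegeneracy corresponds to the stability notion of Briani and Cardaliaguet \cite{BC}. For potential games they exclude conjugate times after the initial time along minimizers, as in Jacobi's classical theorem. Here there is no functional to minimize. Our arguments use Hoeffding's projection \cite{H} and the adjoint equation from the maximum principle in \cite{LM}.

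Section 2 contains the framework and the assumptions. Section 3 introduces conjugate times and proves the sufficiency of the Jacobi condition. Its necessity is proved in Section 4, and the gap between the rates in Section 5. Section 6 gives two applications. The continuation lemma is proved in the Appendix.

\section{Preliminaries}

Let $(\Omega,\cF,P)$ carry a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $\mu$ with a Euclidean mark space $E$. Its compensator is $dt\,\lambda(de)$, with $\lambda$ $\sigma$-finite. Let $(\cF_t)$ be their augmented filtration. Put $\hh=\R^d\times L^2(\lambda)$. For a predictable $u=(u^B,u^\mu)$ with values in a power of $\hh$, write
$$\int u\,dW=\int u^BdB+\iint u^\mu d\widetilde\mu .$$
We use the notation
$$\zeta=(z,k)\in\hh^m,\qquad \theta=(x,y,\zeta)\in H=\R^n\times\R^m\times\hh^m,\qquad
\Sigma=(\sigma,h)\in\hh^n,\qquad F=(b,\Sigma,f).$$
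The terminal condition is treated as an extra time $\dagger$ of mass one, at which the state is $x$ and $F(\dagger,x,x')=\Phi(x,x')$. Put $\T_s=(s,T]\cup\{\dagger\}$. Integrals over $\T_s$ include the atom, and $\Pi_s$ denotes multiplication by the indicator of $\T_s$. Constants $C$ never depend on $N$.

We need two Hilbert spaces of square integrable elements, predictable on $(0,T]$ and $\cF_T$-measurable at $\dagger$:
\begin{itemize}
\item $\cS$, with values in $H$, and in $\R^n$ at $\dagger$;
\item $\cC$, of elements $c=(c^b,c^\Sigma,c^f;c^\dagger)$ with values in $\R^n\times\hh^n\times\R^m$, and in $\R^m$ at $\dagger$.
\end{itemize}
Put $\cC_s=\Pi_s\cC$. For $c\in\cC$ define $\Lambda c=(x,y,\zeta;x_T)\in\cS$ by
$$x_t=\int_0^tc^b_udu+\int_0^tc^\Sigma_udW_u,\qquad y_t=E\Big[c^\dagger+\int_t^Tc^f_udu\,\Big|\,\cF_t\Big],$$
with $\zeta$ the integrand of the martingale part of $y$ against $W$. In $\cS$ we identify $x,y$ with their left limits. Doob's inequality gives
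\begin{equation}\label{doob}
E\Big[\sup_t|x_t|^2+\sup_t|y_t|^2+\int_0^T|\zeta_t|^2dt\Big]\le C\|c\|^2 .
\end{equation}
The notation $\xi+\Lambda c$ means that $\xi$ is added to $x$, also at $\dagger$. Equation (\ref{mf}) becomes
$$\Theta=a+\Lambda c_\Theta,\qquad c_\Theta=E'[F(\cdot,\Theta,\Theta')].$$

The same definitions apply on $\Omega\times\Omega^\circ$ with the product filtration, where $\Omega^\circ$ is a finite product of copies of $\Omega$. There $W$ is the noise of the first factor, the particle's \emph{own} noise. We shall use the following fact.

\medskip
\noindent(P) \emph{On $\Omega\times\Omega^\circ$, one obtains $(\Lambda c)_t$ by applying the one-particle map $\Lambda$ to $c(\cdot,\omega^\circ)$ and then taking $E^\circ[\,\cdot\,|\cF^\circ_t]$. Hence $\Lambda$ commutes with integrating out any factor of $\Omega^\circ$.}

\medskip
For $x$ and $y$ this is Fubini's theorem. For $\zeta$ it suffices to treat a martingale with terminal value $\xi(\omega)\xi^\circ(\omega^\circ)$, where it follows from the product rule.

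We assume throughout:

\medskip
\noindent(H2.1) $F$ is deterministic and measurable, and $F(\cdot,0,0)$ is bounded. It is G\^ateaux differentiable in $(\theta,\theta')$, with uniformly bounded derivatives $F_\theta,F_{\theta'}$. These derivatives and their adjoints are continuous in $(\theta,\theta')$ for the strong operator topology.

\medskip
\noindent(H2.2) There are an $m\times n$ matrix $G$, a constant $L$, and a continuous seminorm $|\cdot|_*$ on $\hh^m$ with $\la G\Sigma_{\zeta'}u',u\ra\le|u|_*|u'|_*$ for all $u,u'$, such that the following holds. Let hats denote differences between the values at $(t,\theta,\theta')$ and $(t,\bar\theta,\theta')$. Then
$$\cD:=\la G\hat x,\hat f\ra-\la G\hat b,\hat y\ra-\la G\hat\Sigma,\hat\zeta\ra-|\hat\zeta|_*^2\ge0,\qquad
\cD_\dagger:=\la G\hat x,\hat\Phi\ra\ge0 .$$
Moreover, with $\ell=\sup\|\Sigma_{\zeta'}\|$, one of the following holds for all arguments:
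\begin{align*}
&(1)\quad |\hat f|^2\le L(\cD+|\hat y|^2+|\hat\zeta|^2)\quad\text{and}\quad|\hat\Phi|^2\le L\cD_\dagger;\\
&(2)\quad |\hat b|^2+|\hat\Sigma|^2+\ell^2|\hat\zeta|^2\le L(\cD+|\hat x|^2).
\end{align*}

\begin{remark}\label{rem2}
(H2.2) is a domination-monotonicity condition in the spirit of \cite{Yu}, with $\theta'$ frozen. If $\Sigma$ is free of $\zeta'$, we take $|\cdot|_*=0$, and the size of the interaction is unrestricted. For example, (2) holds with $G=\mathrm{Id}$ when $b=-y$, the noise is additive, and $f,\Phi$ are $x$-gradients of functions of $(x,x')$ that are convex in $x$.

The coefficients of \cite{LM}, where $\lambda(E)\le C_0$, satisfy (H2.1) when they are deterministic, bounded at the origin, and $C^1$ with bounded derivatives. In the notation of that paper, \cite[(H3.2)]{LM} implies (H2.2) with $|\zeta|_*^2=L_A(C_0|z|^2+|k|^2_{L^2(\lambda)})$. Its two cases give (1) and (2), respectively.
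\end{remark}

Let $\Gamma:\cS\to\cC$ act at each time by a map between $L^2$ spaces of random variables, with a Lipschitz constant independent of time. Denote the differences of its components at two arguments by $\hat b,\hat\Sigma,\hat f,\hat\Phi$. We call $\Gamma$ \emph{monotone} if
$$\mathsf d_t:=E\big[\la G\hat x,\hat f\ra-\la G\hat b,\hat y\ra-\la G\hat\Sigma,\hat\zeta\ra\big]\ge0,\qquad
\mathsf d_\dagger:=E\la G\hat x,\hat\Phi\ra\ge0,$$
and, for some $L$, one of the following always holds:
\begin{align*}
&(1')\quad E|\hat f|^2\le L(\mathsf d_t+E|\hat y|^2+E|\hat\zeta|^2)\quad\text{and}\quad E|\hat\Phi|^2\le L\mathsf d_\dagger;\\
&(2')\quad E|\hat b|^2+E|\hat\Sigma|^2\le L(\mathsf d_t+E|\hat x|^2).
\end{align*}

On $\Omega^N$ let $\cC^N$ and $\cS^N$ be the spaces of $N$-tuples, with $\|c\|^2=\av_i\|c^i\|^2$. The map $\Lambda$ acts on the $i$th entry with own noise $W^i$.

\begin{lemma}\label{cont}
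Let $\Gamma$ be monotone. For $s\in[0,T]$, $\xi\in L^2(\cF_s;\R^n)$ and $e\in\cC_s$, the equation
$$c=\Pi_s\Gamma(\xi+\Lambda c)+e$$
has a unique solution $c\in\cC_s$. It is Lipschitz in $(\xi,e)$, with a constant depending only on $T,G,L$ and the Lipschitz constant of $\Gamma$. The same holds in $\cC^N$, with $E$ replaced by $E\av_i$.
\end{lemma}

The proof is in the Appendix.

From now on we fix a solution $\Theta$ of (\ref{mf}). For a one-particle object $u$ we write $u^i=u(\omega^i)$. A \emph{candidate} is an element $c^N\in\cC^N$, with processes $\Theta^{N,i}=a+\Lambda c^{N,i}$. Put
$$\delta^i=c^{N,i}-c_\Theta^i,\qquad \Delta^i=\Lambda\delta^i=(\Delta x^i,\Delta y^i,\Delta\zeta^i),\qquad
\varrho^i=c^{N,i}-\av_jF(\cdot,\Theta^{N,i},\Theta^{N,j}).$$
The \emph{residual} and the \emph{distance} of the candidate are
$$\rho_N=\|\varrho\|,\qquad
r_N=\Big(\av_iE\Big[\sup_t|\Delta x^i_t|^2+\sup_t|\Delta y^i_t|^2+\int_0^T|\Delta\zeta^i_t|^2dt\Big]\Big)^{1/2}.$$
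The square integrable solutions of (\ref{ps}) are exactly the candidates with $\rho_N=0$.

\begin{definition}
$\Theta$ is \emph{$\sqrt N$-approximable} if there are candidates with $r_N=O(N^{-1/2})$ and $\rho_N=o(N^{-1/2})$.
\end{definition}

\section{Conjugate times: Sufficiency of the Jacobi condition}

Define the linearized operators
$$(D\theta)_t=E'\big[F_\theta(t,\Theta_t,\Theta'_t)\theta_t+F_{\theta'}(t,\Theta_t,\Theta_t')\theta_t'\big],
\qquad \cL_sc=c-\Pi_sD\Lambda c\quad(c\in\cC_s).$$
Thus $\cL_sc=0$ is the variational equation of (\ref{mf}) on $[s,T]$ with $x_s=0$.

\begin{definition}
A time $s\in[0,T]$ is \emph{conjugate} if $\ker\cL_s\ne\{0\}$. The solution $\Theta$ is \emph{nondegenerate} if $0$ is not conjugate. It satisfies the \emph{Jacobi condition} if no time is conjugate.
\end{definition}

The time $T$ is never conjugate, because $\cL_T$ is the identity.

Now let $\Omega^\circ$ be one further copy of $\Omega$, carrying $W^\circ$ and $\Theta^\circ$. Let $\cC^\circ$ and $\cS^\circ$ consist of the adapted square integrable elements on $\Omega\times\Omega^\circ$ that have mean zero in $\omega^\circ$. The operator $D$ acts on them for fixed $\omega^\circ$. The first-order effect of particle $\omega^\circ$ on particle $\omega$ is described by the \emph{influence equation}
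\begin{equation}\label{infl}
\kappa-D\Lambda\kappa=R,\quad\kappa\in\cC^\circ,\qquad\text{where}\quad
R=F(\cdot,\Theta,\Theta^\circ)-E'[F(\cdot,\Theta,\Theta')]\in\cC^\circ .
\end{equation}
Define $I:\cC^\circ\to\cC^N$, and likewise $I:\cS^\circ\to\cS^N$, by
$$(I\kappa)^i=N^{-1/2}\sum_{j\ne i}\kappa(\omega^i,\omega^j).$$
Then $\la I\kappa,I\psi\ra=(1-1/N)\la\kappa,\psi\ra$.

\begin{theorem}\label{th3}
Assume {\rm(H2.1)} and {\rm(H2.2)}. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\Theta$ is $\sqrt N$-approximable;
\item[\rm(ii)] along some subsequence there are candidates with $r_N=O(N^{-1/2})$ and $\rho_N=o(N^{-1/2})$;
\item[\rm(iii)] equation (\ref{infl}) has a solution $\kappa$.
\end{enumerate}
In this case one may take $\delta=N^{-1/2}I\kappa$ in {\rm(i)}. If the Jacobi condition holds, then (\ref{infl}) has a unique solution.
\end{theorem}

We need two lemmas.

\begin{lemma}\label{fred}
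Each $\cL_s$ is a Fredholm operator of index zero. Under the Jacobi condition, $\sup_s\|\cL_s^{-1}\|<\infty$ and $s\mapsto\cL_s^{-1}\Pi_s$ is strongly continuous.
\end{lemma}

\begin{proof}
Write $D=D^0+D^1$, where $D^0\theta$ is the sum of $E'[F_\theta]\theta$ and the term $E'[\Sigma_{\zeta'}\zeta']$. The inequalities in (H2.2) pass to derivatives, and
$$EE'\la G\Sigma_{\zeta'}\zeta',\zeta\ra\le(E|\zeta|_*)^2\le E|\zeta|_*^2 .$$
With Jensen's inequality this shows that $D^0$ is monotone. For $\alpha\in[0,1]$ put $\cL_s^\alpha=\mathrm{Id}-\Pi_s(D^0+\alpha D^1)\Lambda$ on $\cC_s$. By Lemma \ref{cont}, the operators $\cL^0_s$ have uniformly bounded inverses. We claim that
\begin{equation}\label{weyl}
s_l\to s,\quad c_l\in\cC_{s_l},\quad c_l\rightharpoonup0,\quad\cL^\alpha_{s_l}c_l\to0
\qquad\Longrightarrow\qquad c_l\to0 .
\end{equation}

Put $e_l=\alpha\Pi_{s_l}D^1\Lambda c_l$. For each $t$, the entries $(x_t,y_t)$ of $\Lambda c_l$ tend to zero weakly in $L^2$, with uniformly bounded norms. For fixed $(t,\omega)$, the values $e_l^\Sigma(t,\omega)$ and $e_l^\dagger(\omega)$ are, up to the cut-off $\Pi_{s_l}$, their images under a fixed Hilbert--Schmidt operator. So they tend to zero boundedly.

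For fixed $(t,\omega)$, each coordinate of $\int_0^t(e_l^b,e_l^f)(u,\omega)du$ is the scalar product of $\Lambda c_l$ with a bounded function of $(u,\omega')$. This function depends on $l$ only through $1_{(s_l,t]}$, so it converges in $L^2$. Hence these integrals also tend to zero boundedly. The $\zeta$-entry of $\Lambda e_l$ has norm at most $\|e_l^\dagger+\int_0^Te_l^fdu\|_2$. Dominated convergence therefore gives $\Lambda e_l\to0$ in $\cS$. Now
$$\cL^0_{s_l}(c_l-e_l)=\cL^\alpha_{s_l}c_l+\Pi_{s_l}D^0\Lambda e_l\to0 .$$
Thus $c_l-e_l\to0$, and so $\Lambda c_l\to0$. Since $\cL^\alpha_{s_l}c_l\to0$, we get $c_l\to0$. This proves (\ref{weyl}).

With $s_l=s$, (\ref{weyl}) implies that $\cL_s^\alpha$ has closed range and finite-dimensional kernel. The index of such operators is locally constant \cite[Chapter IV, \S5]{K}. It is zero at $\alpha=0$, hence also at $\alpha=1$.

Assume the Jacobi condition, and suppose that $c_l\in\cC_{s_l}$, $\|c_l\|=1$ and $\cL_{s_l}c_l\to0$. Along a subsequence, $s_l\to s$ and $c_l\rightharpoonup c$. Since $\Pi_{s_l}\to\Pi_s$ strongly, $c\in\ker\cL_s$. So $c=0$, which contradicts (\ref{weyl}). This gives the uniform bound. Finally, the operators $\cL_s\Pi_s+\mathrm{Id}-\Pi_s$ are strongly continuous in $s$ and have uniformly bounded inverses. Hence their inverses are strongly continuous.
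\end{proof}

Given a candidate, let $A^{ij}$ and $\tilde A^{ij}$ be the means of $F_\theta$ and $F_{\theta'}$ over the segment from $(\Theta^i,\Theta^j)$ to $(\Theta^{N,i},\Theta^{N,j})$. Put
$$(D_N\theta)^i=\av_j(A^{ij}\theta^i+\tilde A^{ij}\theta^j).$$
Then $(\delta-D_N\Delta)^i=\varrho^i+\av_jR(\omega^i,\omega^j)$. Separating the term $j=i$ gives
\begin{equation}\label{key}
\delta-D_N\Delta=\varrho+N^{-1/2}IR+O(N^{-1})\qquad\text{in }\cC^N .
\end{equation}

\begin{lemma}\label{emb}
We have $\Lambda I=I\Lambda$ and $\Lambda I^*=I^*\Lambda$. If $r_N\to0$, then for all $\theta\in\cS^\circ$ and $\psi\in\cC^\circ$,
$$\|D_NI\theta-ID\theta\|\to0,\qquad\|D_N^*I\psi-ID^*\psi\|\to0 .$$
\end{lemma}

\begin{proof}
The first assertion follows from (P) and the formula
$$(I^*\delta)(\omega,\omega^\circ)=N^{-3/2}\sum_{i\ne j}\big(E[\delta^i\,|\,\omega^i=\omega,\ \omega^j=\omega^\circ]-E[\delta^i\,|\,\omega^i=\omega]\big).$$

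The formulas for $D$, $D_N$ and $I$ define uniformly bounded operators also on elements that are not adapted. By density we may take $\theta=u(t,\omega)v(\omega^\circ)$, with $u$ bounded and $v$ bounded, scalar and centered. The variables $V=N^{-1/2}\sum_jv^j$ are bounded in $L^4$, and
$$(D_NI\theta-ID\theta)^i=V\big[\av_j(A^{ij}u^i+\tilde A^{ij}u^j)-(Du)^i\big]+O(N^{-1/2}).$$
The bracket is bounded, so it suffices to show that it tends to zero in measure, with $i$ chosen uniformly. If the derivatives are evaluated at $(\Theta^i,\Theta^j)$, this is the law of large numbers given $\omega^i$. For $i\ne j$ the law of $(t,\Theta^i,\Theta^j,u^i,u^j)$ is fixed, and $(\Delta^i,\Delta^j)\to0$ in measure when $(i,j)$ is chosen uniformly. By the strong continuity in (H2.1), replacing these derivatives by $A^{ij},\tilde A^{ij}$ changes the bracket by a term that tends to zero in measure. The same proof applies to
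$$(D_N^*\psi)^i=\av_j\big((A^{ij})^*\psi^i+(\tilde A^{ji})^*\psi^j\big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Assume (iii) and take $\delta=N^{-1/2}I\kappa$. Then $r_N=O(N^{-1/2})$ by (\ref{doob}). By (\ref{key}) and Lemma \ref{emb},
$$\sqrt N\varrho=I(\kappa-D\Lambda\kappa-R)+o(1)=o(1).$$
This proves (i), which trivially implies (ii).

Assume (ii). By (\ref{key}), $\sqrt N\delta$ is bounded along the subsequence, and so is $\kappa_N=\sqrt NI^*\delta$. For $\psi\in\cC^\circ$, Lemma \ref{emb} and (\ref{key}) give
\begin{align*}
\la\kappa_N-D\Lambda\kappa_N,\psi\ra&=\sqrt N\big(\la\delta,I\psi\ra-\la\Delta,ID^*\psi\ra\big)\\
&=\sqrt N\la\delta-D_N\Delta,I\psi\ra+o(1)=\la R,\psi\ra+o(1).
\end{align*}
So any weak limit point of $\kappa_N$ solves (\ref{infl}).

It remains to relate (\ref{infl}) to the operators $\cL_s$. Regard $\kappa\in\cC^\circ$ as a centered element of $L^2(\Omega^\circ;\cC)$. Martingale representation in $\omega^\circ$ gives
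$$\kappa=\int_0^T\kappa^s\,dW^\circ_s,\qquad\|\kappa\|^2=E^\circ\int_0^T\|\kappa^s\|^2ds,$$
with $\kappa^s$ predictable and $\cC\otimes\hh$-valued. Adaptedness means that $(\mathrm{Id}-\Pi_t)\kappa$ is $\cF_t^\circ$-measurable for every $t$. This is equivalent to $\kappa^s\in\cC_s\otimes\hh$ almost everywhere. By (P), $\Lambda\kappa=\int_0^T\Pi_s\Lambda\kappa^s\,dW^\circ_s$. Hence (\ref{infl}) is equivalent to
\begin{equation}\label{fibre}
\cL_s\kappa^s=R^s\quad ds\,dP^\circ\text{-a.e.},\qquad E^\circ\int_0^T\|\kappa^s\|^2ds<\infty,
\end{equation}
where $\cL_s$ acts on the first tensor factor. Under the Jacobi condition, Lemma \ref{fred} shows that $\kappa^s=\cL_s^{-1}R^s$ is the unique solution.
\end{proof}

\begin{corollary}\label{cor}
Let the coefficients be those of \cite{LM}, satisfying {\rm(H2.1)} and \cite[(H3.2)]{LM}. Then the Jacobi condition holds, (\ref{ps}) has a unique solution for every $N$, and
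$$\sqrt N(\Theta^{N,1}-\Theta^1)-N^{-1/2}\sum_{j=2}^N(\Lambda\kappa)(\omega^1,\omega^j)\longrightarrow0$$
in the norm on the left of (\ref{doob}).
\end{corollary}

Given $\omega^1$, the sum consists of centered i.i.d.\ terms. So the fluctuations of a tagged particle are conditionally Gaussian in the limit.

\begin{proof}
The estimate in the uniqueness part of \cite[Theorem 3.1]{LM} shows that $\theta\mapsto E'[F(\cdot,\theta,\theta')]$ is monotone. It uses only \cite[(H3.2)]{LM} and the Cauchy--Schwarz inequality, so it applies equally to $\theta\mapsto(\av_jF(\cdot,\theta^i,\theta^j))_i$. Differentiating shows that $D$ is monotone. Lemma \ref{cont} gives the Jacobi condition and the unique solvability of (\ref{ps}). It also shows that every candidate is within $C\rho_N$ of the exact solution. Apply this to $\delta=N^{-1/2}I\kappa$ and use exchangeability.
\end{proof}

In general, approximate solutions cannot be replaced by exact ones in Theorem \ref{th3}.

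\begin{example}\label{ex3}
Take $n=m=d=T=1$, $a=0$, no jumps, $b=y$, $\sigma=1$, $f=0$ and $\Phi=M\tanh x'$. Then (H2.2)(1) holds with $G=0$. The solutions of (\ref{mf}) have $Y\equiv y$, where $y=M\,E\tanh(y+B_1)$. A time $s$ is conjugate if and only if
$$(1-s)M\,E[\cosh^{-2}(y+B_1)]=1 .$$
For large $M$ there are solutions $\pm y$ with $y\in[M/2,M]$, and both satisfy the Jacobi condition. System (\ref{ps}) has a unique solution by \cite{D}, since its diffusion matrix is the identity, its drift is $Y$, and its terminal function is bounded and Lipschitz. By symmetry $Y_0^{N,i}=0$. So the exact solutions converge to neither of the two.
\end{example}

\section{Necessity of the Jacobi condition}

In this section we add an assumption on the noise.

\medskip
\noindent(H4.1) $\Sigma$ does not depend on $(\zeta,\zeta')$, and $\sigma$ is continuous in $t$. For each $t\in(0,T)$, the matrix $\sigma_t=E'[\sigma(t,X_t,Y_t,X_t',Y_t')]$ has rank $n$ almost surely.

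\begin{theorem}\label{th4}
Assume {\rm(H2.1)}, {\rm(H2.2)} and {\rm(H4.1)}, and let $\Theta$ be nondegenerate. Then $\Theta$ is $\sqrt N$-approximable if and only if it satisfies the Jacobi condition. If it has a conjugate time, then $\sqrt N\,r_N\to\infty$ along every sequence of exact solutions of (\ref{ps}).
\end{theorem}

We begin with the adjoint equation. For $\psi\in\cC$ put
$$\bar F(t,\theta)=E[F(t,\theta,\Theta_t)],\qquad
\varphi_t(\theta')=E\la\psi_t,F(t,\Theta_t,\theta')-F(t,\Theta_t,0)\ra .$$
The gradient $\nabla\varphi_t$ is continuous and bounded by $C\|\psi_t\|_2$. The element $g=D^*\psi=(g^x,g^y,g^\zeta;g^\dagger)$ is given by
\begin{equation}\label{g}
g_t=\bar F_\theta(t,\Theta_t)^*\psi_t+\nabla\varphi_t(\Theta_t).
\end{equation}
By (H2.2) and Jensen's inequality, $\theta\mapsto\bar F(\cdot,\theta)$ is monotone. So is multiplication by the mean of $\bar F_\theta$ over any adapted segment, with the same constants. In particular, for $\eta\in L^2(\cF_s;\R^n)$ there is a unique solution of
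\begin{equation}\label{frozen}
\theta^{s,\eta}=\eta+\Lambda c,\qquad c=\Pi_s\bar F_\theta(\cdot,\Theta)\theta^{s,\eta}.
\end{equation}

\begin{lemma}\label{adj}
Let $t_0\in[0,T]$, $\pi\in L^2(\cF_{t_0};\R^m)$ and $\psi\in\cC_{t_0}$ satisfy
\begin{equation}\label{adjeq}
\la\psi,\cL_{t_0}c\ra=E\la\pi,y_{t_0}\ra\qquad\text{for all }c\in\cC_{t_0},\text{ where }\Lambda c=(x,y,\zeta).
\end{equation}
For $t\ge t_0$ put
$$p_t=\pi+\int_{t_0}^tg^y_udu+\int_{t_0}^tg^\zeta_udW_u,\qquad
q_t=E\Big[g^\dagger+\int_t^Tg^x_udu\,\Big|\,\cF_t\Big],$$
and let $\mathfrak m$ be the martingale integrand of $q$. Then $\psi=(q,\mathfrak m,p;p_T)$ on $\T_{t_0}$. For $s\ge t_0$, $\eta\in L^2(\cF_s;\R^n)$ and any $\theta=(x,y,\zeta)=\eta+\Lambda c$, also on a product space,
\begin{equation}\label{dual}
\la p_s,y_s\ra-\la q_s,x_s\ra=E\Big[\int_{\T_s}\big(\la\psi_t,c_t\ra-\la g_t,\theta_t\ra\big)dt\,\Big|\,\cF_s\Big].
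\end{equation}
In particular,
\begin{equation}\label{dual2}
\la q_s,\eta\ra=\la p_s,y_s^{s,\eta}\ra+E\Big[\int_{\T_s}\la\nabla\varphi_t(\Theta_t),\theta_t^{s,\eta}\ra dt\,\Big|\,\cF_s\Big].
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for $\la p,y\ra-\la q,x\ra$ gives (\ref{dual}) with $\tilde\psi=(q,\mathfrak m,p;p_T)$ in place of $\psi$. On a product space, the extra martingale part of $y$ is orthogonal to $W$ and does not contribute. Take $s=t_0$, $\eta=0$ and $c\in\cC_{t_0}$. Comparison with (\ref{adjeq}) gives $\la\tilde\psi,c\ra=\la\psi,c\ra$, so $\tilde\psi=\psi$ on $\T_{t_0}$. Finally, (\ref{dual2}) follows from (\ref{g}), (\ref{frozen}) and (\ref{dual}).
\end{proof}

Now let $\Theta$ be nondegenerate and let $t_0\in(0,T)$ be conjugate. By Lemma \ref{fred}, (\ref{adjeq}) has a solution $\psi\ne0$ with $\pi=0$. We fix it for the rest of this section. The next lemma says that the Brownian noise just after $t_0$ excites this mode.

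\begin{lemma}\label{exc}
Assume {\rm(H4.1)}. There is a function $U(s,x)$, Lipschitz in $x$ uniformly in $s\in[t_0,T]$, such that
\begin{equation}\label{U}
E\Big[\int_{\T_s}\varphi_t(\Theta_t)dt\,\Big|\,\cF_s\Big]=U(s,X_s).
\end{equation}
There are also a constant $c_0>0$ and an $\cF_{t_0}$-measurable vector $\nu\in\R^d$ with $|\nu|\le1$ such that $\chi_\tau=\tau^{-1/2}\la\nu,B_{t_0+\tau}-B_{t_0}\ra$ satisfies
\begin{equation}\label{excite}
E\big[\chi_\tau U(t_0+\tau,X_{t_0+\tau})\big]=(c_0+o(1))\sqrt\tau\qquad\text{as }\tau\downarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: $q_{t_0}\ne0$.} For every $c\in\cC$, (\ref{dual}) gives $\la\psi,\cL_0c\ra=-E\la q_{t_0},x_{t_0}\ra$. The operator $\cL_0$ is onto, by nondegeneracy and Lemma \ref{fred}. Since $\psi\ne0$, the variable $q_{t_0}$ is not almost surely zero.

\emph{Step 2: the function $U$.} For $\xi\in L^2(\cF_s;\R^n)$, let $\Theta^{s,\xi}=\xi+\Lambda c$ solve $c=\Pi_s\bar F(\cdot,\Theta^{s,\xi})$. We consider it on $\T_s$ only. By uniqueness, $\Theta^{s,X_s}=\Theta$. Put
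$$U(s,x)=E\int_{\T_s}\varphi_t(\Theta_t^{s,x})dt .$$
It is uniformly Lipschitz in $x$ by Lemma \ref{cont}. The process $\Theta^{s,x}$ can be constructed in the filtration of the increments after $s$, so it is independent of $\cF_s$. For a finite $\cF_s$-measurable partition $(O_l)$ and $\xi=\sum_lx_l1_{O_l}$, uniqueness gives $\Theta^{s,\xi}=\sum_l1_{O_l}\Theta^{s,x_l}$. By density,
$$E\Big[\int_{\T_s}\varphi_t(\Theta_t^{s,\xi})dt\,\Big|\,\cF_s\Big]=U(s,\xi)$$
for every $\xi$. This includes (\ref{U}).

\emph{Step 3: the gradient of $U$.} Let $\xi,\eta\in L^2(\cF_{t_0};\R^n)$, $t_0\le s_l\to t_0$ and $\ep_l\downarrow0$. The quotient
$$\theta_l=\ep_l^{-1}\big(\Theta^{s_l,\xi+\ep_l\eta}-\Theta^{s_l,\xi}\big)$$
solves, from $(s_l,\eta)$, the linear equation whose coefficient $A_l$ is the mean of $\bar F_\theta$ between the two solutions. Both solutions converge in $L^2$ to $\Theta^{t_0,\xi}$. Indeed, on $\T_{s_l}$ the latter is the solution started from its own position at $s_l$, and this position tends to $\xi$ in $L^2$.

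Put $A=\bar F_\theta(\cdot,\Theta^{t_0,\xi})$, and let $\theta$ solve the linear equation with coefficient $A$ from $(t_0,\eta)$. On $\T_{s_l}$, $\theta$ solves the equation with coefficient $A_l$, with an initial value tending to $\eta$ and with source $\Pi_{s_l}(A-A_l)\theta$. This source tends to zero by (H2.1) and dominated convergence. Lemma \ref{cont} gives $\Pi_{s_l}(\theta_l-\theta)\to0$. Hence
\begin{equation}\label{diff}
\ep_l^{-1}E\big[U(s_l,\xi+\ep_l\eta)-U(s_l,\xi)\big]\longrightarrow
E\int_{\T_{t_0}}\la\nabla\varphi_t(\Theta^{t_0,\xi}_t),\theta_t\ra dt .
\end{equation}

For deterministic $\xi=x$ and $\eta$, the limit is linear in $\eta$. Write it as $\la u(x),\eta\ra$. Since $U$ is uniformly Lipschitz, $u$ is bounded, and for each $x$ the convergence is uniform over bounded sets of $\eta$. Next take $\xi=X_{t_0}$ and $s_l=t_0$. By dominated convergence the left side of (\ref{diff}) tends to $E\la u(X_{t_0}),\eta\ra$. By (\ref{dual2}) the right side equals $E\la q_{t_0},\eta\ra$. Therefore $q_{t_0}=u(X_{t_0})$.

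\emph{Step 4: conclusion.} Put $\eta_\tau=\tau^{-1/2}(X_{t_0+\tau}-X_{t_0})$. Its drift part tends to zero in $L^2$. Its martingale part is bounded in $L^2$, since $\Sigma$ is free of $(\zeta,\zeta')$. By Step 3,
$$\tau^{-1/2}\big[U(t_0+\tau,X_{t_0+\tau})-U(t_0+\tau,X_{t_0})\big]-\la q_{t_0},\eta_\tau\ra$$
tends to zero in probability. It is bounded in $L^2$ and $\chi_\tau$ is bounded in $L^4$, so their product tends to zero in $L^1$.

Let $\nu$ be the unit vector in the direction of $\sigma_{t_0}^\top q_{t_0}$, and zero where that vector vanishes. We have $E[\chi_\tau|\cF_{t_0}]=0$, and $\chi_\tau$ is conditionally orthogonal to integrals against $\widetilde\mu$. Also $t\mapsto\sigma_t$ is continuous in $L^2$. Therefore
$$\tau^{-1/2}E\big[\chi_\tau U(t_0+\tau,X_{t_0+\tau})\big]
=\frac1\tau E\int_{t_0}^{t_0+\tau}\la q_{t_0},\sigma_t\nu\ra dt+o(1)\longrightarrow E|\sigma_{t_0}^\top q_{t_0}|=:c_0 .$$
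Step 1 and the rank condition give $c_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
By Theorem \ref{th3} it suffices to show that (\ref{fibre}) has no solution when $t_0$ is conjugate. Suppose that $\kappa$ is one.

The processes $\psi^b=q$ and $\psi^f=p$ are bounded in $L^2$, uniformly in time. By (H4.1), $g^\zeta$ and $\nabla_{\zeta}\varphi$ involve only these two components of $\psi$. Hence, for $s,t\in[t_0,T]$,
\begin{equation}\label{pb}
E|p_s|^2\le C(s-t_0),\qquad|\varphi_t(\theta)|\le C\|\psi_t\|_2(|x|+|y|)+C|\zeta| .
\end{equation}
For $s\ge t_0$ and $c\in\cC_s$, (\ref{dual}) gives
$$|\la\psi,\cL_sc\ra|=|E\la p_s,y_s\ra|\le C\sqrt{s-t_0}\,\|c\| .$$
With (\ref{fibre}) this yields $|\la\psi,R^s\ra|_\hh^2\le C(s-t_0)\|\kappa^s\|^2$.

Put $\mathcal U=\int_{\T_{t_0}}\varphi_t(\Theta_t)dt$. Pairing $R$ with $\psi$ for fixed $\omega^\circ$ gives
$$\mathcal U(\omega^\circ)-E\mathcal U=\int_0^T\la\psi,R^s\ra\,dW^\circ_s .$$
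The variable $\chi_\tau$ is a stochastic integral over $(t_0,t_0+\tau]$ with $E\chi_\tau^2\le1$. Therefore
\begin{equation}\label{small}
|E[\chi_\tau\mathcal U]|^2\le C\tau\,E^\circ\int_{t_0}^{t_0+\tau}\|\kappa^s\|^2ds=o(\tau).
\end{equation}
On the other hand, (\ref{pb}) and the Cauchy--Schwarz inequality give
$$\Big\|\int_{t_0}^{t_0+\tau}\varphi_t(\Theta_t)dt\Big\|_2\le C\int_{t_0}^{t_0+\tau}\big(\|\psi_t\|_2+\|\Theta_t\|_2\big)dt=o(\sqrt\tau).$$
So (\ref{U}) and (\ref{excite}) imply $E[\chi_\tau\mathcal U]=(c_0+o(1))\sqrt\tau$. This contradicts (\ref{small}).
\end{proof}

\section{The gap between the rates $N^{-1/2}$ and $N^{-1/3}$}

We now make the obstruction quantitative, under an assumption that implies (H4.1).

\medskip
\noindent(H5.1) $\Sigma$ depends on $t$ only, and $\sigma$ is continuous and of rank $n$. The coefficients $b,f$ do not depend on $(\zeta,\zeta')$. The derivatives of $b,f,\Phi$ are Lipschitz, uniformly in $t$.

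\begin{theorem}\label{th5}
Assume {\rm(H2.1)}, {\rm(H2.2)} and {\rm(H5.1)}, and let $\Theta$ be nondegenerate.
\begin{enumerate}
\item[\rm(i)] If $\Theta$ has a conjugate time, there is $c_1>0$ such that, for all large $N$, every candidate satisfies
$$r_N^2+\rho_N\ge c_1N^{-2/3}.$$
\item[\rm(ii)] Let the Jacobi condition hold, and consider candidates with $r_N^2+\rho_N=o(N^{-1/2})$. Let $t\in[0,T]$, and let $\Upsilon:\R^{n+m}\to\R$ have a bounded Lipschitz gradient. Then
$$\sqrt N\big(\av_i\Upsilon(X_t^{N,i},Y_t^{N,i})-E\Upsilon(X_t,Y_t)\big)-N^{-1/2}\sum_{j=1}^N\Psi(\omega^j)\longrightarrow0\quad\text{in }L^1 .$$
Here, with $(x^\kappa,y^\kappa,\zeta^\kappa)=\Lambda\kappa$ and $\kappa$ the solution of (\ref{infl}),
$$\Psi(\omega^\circ)=\Upsilon(X_t^\circ,Y_t^\circ)-E\Upsilon(X_t,Y_t)
+E\big\la\nabla\Upsilon(X_t,Y_t),(x_t^\kappa,y^\kappa_t)(\cdot,\omega^\circ)\big\ra .$$
So the rescaled error converges in law to $\mathcal N(0,E\Psi^2)$.
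\end{enumerate}
In particular, if exact solutions of (\ref{ps}) satisfy $r_N=o(N^{-1/3})$, then the Jacobi condition and the conclusion of {\rm(ii)} hold.
\end{theorem}

In the rest of this section (H5.1) is in force. We put
$$\ep=N^{-1/2},\qquad \gamma_N=r_N^2+\rho_N+\ep^2,$$
and note that $\ep r_N\le\gamma_N$.

\begin{lemma}\label{bdd}
In Lemma \ref{adj} we have $g^\zeta=0$, and $p,q,g$ are bounded by $C(\|\pi\|_\infty+\|\psi\|)$, with $C$ independent of $t_0$.
\end{lemma}

\begin{proof}
Put $M=\|\pi\|_\infty+\|\psi\|$. The definitions give $\sup_t(\|p_t\|_2+\|q_t\|_2)\le CM$. By (H5.1), $g^\zeta=0$, and $\psi^\Sigma$ enters neither $\varphi$ nor $g$. So $|\nabla\varphi|\le CM$ and $|g|\le C(M+|p|+|q|)$.

For $O\in\cF_s$ and a unit vector $\eta\in\R^n$, uniqueness gives $\theta^{s,1_O\eta}=1_O\theta^{s,\eta}$ from time $s$ on. Lemma \ref{cont} and (\ref{doob}) then imply
$$|y_s^{s,\eta}|^2+E\Big[\int_{\T_s}|\theta_t^{s,\eta}|^2dt\,\Big|\,\cF_s\Big]\le C .$$
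By (\ref{dual2}), $|q_s|\le C(M+|p_s|)$. Since $dp_t=g^y_tdt$, Gronwall's lemma, applied pathwise, completes the proof.
\end{proof}

\begin{lemma}\label{macro}
Let $\psi\in\cC$ satisfy $\|\psi\|\le M$, and let $\psi^b,\psi^f,\psi^\dagger$ be bounded by $M$. Define $g$ and $\varphi$ from $\psi$ as in Section 4. Then every candidate satisfies
$$E\int_{\T_0}\Big|\av_i\big[\la\psi^i_t,\delta^i_t\ra-\la g^i_t,\Delta^i_t\ra-\varphi_t(\Theta^i_t)+E\varphi_t(\Theta_t)\big]\Big|\,dt\le CM\gamma_N .$$
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{delta}
\delta^i=\varrho^i+\av_j\big[F(\Theta^i+\Delta^i,\Theta^j+\Delta^j)-F(\Theta^i,\Theta^j)\big]+\av_jR(\omega^i,\omega^j).
\end{equation}
Only the first term has a $\Sigma$-component. Pair (\ref{delta}) with $\psi^i$ and average over $i$. The first term contributes at most $M\rho_N$.

By Taylor's formula, the second term gives $\av_i\la g_N^i,\Delta^i\ra$ up to an $L^1$ error $CMr_N^2$, where
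$$g_N^i=\av_j\big[F_\theta(\Theta^i,\Theta^j)^*\psi^i+F_{\theta'}(\Theta^j,\Theta^i)^*\psi^j\big].$$
Given $\omega^i$, the terms with $j\ne i$ are i.i.d., bounded by $CM$, with mean $g^i$. So replacing $g_N^i$ by $g^i$ costs at most $CM\ep r_N$.

For the third term, the kernel
$$\la\psi^i,R(\omega^i,\omega^j)\ra-\varphi(\Theta^j)+E\varphi(\Theta)$$
is centered in each of $\omega^i$ and $\omega^j$ when $i\ne j$. Such terms are orthogonal for different pairs $\{i,j\}$. Hence the average of this kernel over all $(i,j)$ has $L^2$ norm at most $CM/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
In this proof, conditional expectations of $N$-particle quantities refer to the product filtration.

(i) Let $t_0$ be conjugate, let $\psi$ and $U$ be as in Lemma \ref{exc}, and put $s=t_0+\tau$. Define
$$\Xi_t=\av_i\big(\la p_t^i,\Delta y^i_t\ra-\la q^i_t,\Delta x^i_t\ra\big),\qquad
\bar U=\av_iU(s,X_s^i)-EU(s,X_s).$$
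By (\ref{dual}), (\ref{U}) and Lemmas \ref{bdd} and \ref{macro},
\begin{equation}\label{xi1}
\|\Xi_s-\bar U\|_1\le C\gamma_N .
\end{equation}
Since $p_{t_0}=0$,
$$\Xi_s-\Xi_{t_0}=\av_i\la p^i_s,\Delta y^i_s\ra-\av_i\la q^i_s,\Delta x^i_s-\Delta x^i_{t_0}\ra-\av_i\la q^i_s-q^i_{t_0},\Delta x^i_{t_0}\ra .$$
We bound the three terms in $L^1$. The first is at most $C\tau r_N$, because $|p_s|\le C\tau$. In (\ref{delta}), the last two terms have mean square norm at most $C(r_N+\ep)$ at each time. So the second term is at most $C(\tau r_N+\tau\ep+\rho_N)$. In the third, the drift of $q$ contributes at most $C\tau r_N$. The martingale increments of the $q^i$ are bounded, and they are independent and centered given $\cF_{t_0}$. They contribute at most $C\ep r_N$.

Since $\Xi_{t_0}$ is $\cF_{t_0}$-measurable, these bounds and (\ref{xi1}) show that $V=\bar U-E[\bar U|\cF_{t_0}]$ satisfies
\begin{equation}\label{upper}
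\|V\|_1\le C(\tau r_N+\tau\ep+\gamma_N).
\end{equation}

Now $V$ is an average of centered i.i.d.\ variables, and $U$ is Lipschitz. Hence $\|V\|_2\le C\ep\sqrt\tau$. The variable $\bar\chi=\ep\sum_i\chi_\tau^i$ is bounded in $L^4$. For small $\tau$, (\ref{excite}) and H\"older's inequality give
$$\tfrac12c_0\ep\sqrt\tau\le E[\bar\chi V]\le C\|V\|_{4/3}\le C\|V\|_1^{1/2}\|V\|_2^{1/2}.$$
So $\ep\sqrt\tau\le C\|V\|_1$. Take $\tau=\ep^{2/3}$ in (\ref{upper}). For large $N$ we obtain
$$\ep^{4/3}\le C\big(\ep^{2/3}r_N+r_N^2+\rho_N+\ep^{5/3}\big).$$
Young's inequality now gives (i).

(ii) Let $\bar c^N$ be the candidate with $\delta=\ep I\kappa$ from Theorem \ref{th3}. Put $e=c^N-\bar c^N$ and $(x,y,\zeta)=\Lambda e$. Let $\gamma$ be the sum of the numbers $\gamma_N$ of the two candidates, so that $\gamma=o(\ep)$. By (\ref{delta}), $\|e^\Sigma\|\le\gamma$ and $\ep\|e\|\le C\gamma$. Applying Lemma \ref{macro} to both candidates gives
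\begin{equation}\label{macro2}
E\int_{\T_0}\big|\av_i\big[\la\psi_t^i,e_t^i\ra-\la g_t^i,(\Lambda e)^i_t\ra\big]\big|\,dt\le CM\gamma .
\end{equation}
We measure $x$ and $y$ in a weak norm:
$$\mathsf x(s)=\sup_\pi E\big|\av_i\la\pi^i,x^i_s\ra\big|,\qquad\mathsf y(s)=\sup_\pi E\big|\av_i\la\pi^i,y^i_s\ra\big|,$$
where $\pi$ ranges over the one-particle $\cF_s$-measurable vectors with $|\pi|\le1$.

For such a $\pi$ with values in $\R^m$, Lemma \ref{fred} solves (\ref{adjeq}) at $t_0=s$ with $\|\psi\|\le C$. By Lemma \ref{bdd}, $p$ and $q$ are bounded by $C$. Then (\ref{dual}) and (\ref{macro2}) give
\begin{equation}\label{back}
\mathsf y(s)\le C\mathsf x(s)+C\gamma .
\end{equation}

For $\pi$ with values in $\R^n$, put $\pi_u=E[\pi|\cF_u]$ and write
$$\av_i\la\pi^i,x_s^i\ra=\av_i\Big\la\pi^i,\int_0^se^{\Sigma,i}_udW^i_u\Big\ra
+\int_0^s\av_i\la\pi^i-\pi^i_u,e^{b,i}_u\ra du+\int_0^s\av_i\la\pi_u^i,e^{b,i}_u\ra du .$$
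In $L^1$ the first term is at most $\gamma$. The second is at most $C\ep\|e\|\le C\gamma$, since the $\pi^i-\pi^i_u$ are independent and centered given $\cF_u$. To the third we apply (\ref{macro2}) with $\psi_u=(\pi_u,0,0)$ on $(0,s]$ and $\psi=0$ elsewhere. The corresponding $g_u$ is bounded and $\cF_u$-measurable, and $g^\zeta=0$. With (\ref{back}) we get
$$\mathsf x(s)\le C\gamma+C\int_0^s\sup_{v\le u}\mathsf x(v)\,du .$$
Gronwall's lemma and (\ref{back}) yield $\sup_s(\mathsf x(s)+\mathsf y(s))\le C\gamma=o(\ep)$.

Finally, expand $\Upsilon$ at $(X^i_t,Y^i_t)$. The remainder is $O(r_N^2)=o(\ep)$ in $L^1$. In the linear term write $\Delta=\Lambda e+\ep I\Lambda\kappa$. The contribution of $\Lambda e$ is $o(\ep)$ by the estimate just proved. The other contribution is
$$N^{-2}\sum_{i\ne j}\big\la\nabla\Upsilon(X_t^i,Y_t^i),(x_t^\kappa,y_t^\kappa)(\omega^i,\omega^j)\big\ra .$$
Its kernel is centered in $\omega^j$. As in Lemma \ref{macro}, integrating out $\omega^i$ changes it by $O(1/N)$ in $L^2$. This proves (ii).
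\end{proof}

\section{Applications}

\subsection{Application to the resonance example}

Example 3.2 of \cite{LM} has $n=m=d=1$, $a=1$ and
$$b=y',\qquad\sigma=1,\qquad h=k,\qquad f=x',\qquad\Phi=-x' .$$
It is shown there that (\ref{mf}) has no solution for $T=3\pi/4$. For a general horizon, the conjugate times are the nonnegative numbers among $T-3\pi/4-l\pi$, $l=0,1,\dots$. Assumption (H4.1) fails because $h=k$, but the obstruction can be computed directly.

\begin{proposition}
In this example, (\ref{mf}) has a unique solution, which is nondegenerate, whenever $T\notin3\pi/4+\pi\mathbb Z$. For each $N$, system (\ref{ps}) has a solution if and only if $T<3\pi/4$.
\end{proposition}

\begin{proof}
Put $u_t=\cos(T-t)-\sin(T-t)$ and $v_t=\cos(T-t)+\sin(T-t)$. Then $\dot u=v$, $\dot v=-u$ and $u_T=v_T=1$. In (\ref{mf}), $Y$ is deterministic, so $Z=0$ and $K=0$. The pair $(x,y)=(EX,Y)$ solves $\dot x=y$, $\dot y=-x$. The terminal condition is equivalent to $u_0x_0+v_0y_0=0$. This determines $y_0$ when $v_0\ne0$. The same argument with $x_0=0$ gives nondegeneracy.

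In (\ref{ps}), all $Y^{N,i}$ equal one process $\bar Y$. Put $\bar X=\av_iX^{N,i}$. Then $u\bar X+v\bar Y$ is a martingale with terminal value zero, so it vanishes. Its integrand against $B^1$ gives
$$u_t/N+v_tZ^{11}_t=0\qquad dt\,dP\text{-a.e.}$$
At $t=T-3\pi/4$, the function $v$ has a simple zero and $u=-\sqrt2$. If $T\ge3\pi/4$, the process $Z^{11}$ therefore cannot be square integrable. If $T<3\pi/4$, then $v>0$ on $[0,T]$, and the feedback $\bar Y=-(u/v)\bar X$ with $K^{ij}=0$ gives a solution.
\end{proof}

\subsection{Application to an equation with the exact rate $N^{-1/3}$}

Let $n=m=d=2$, $T=2$ and $a=0$, and let $J$ be the rotation by $\pi/2$. Take
\begin{equation}\label{exs}
b=y+Jw(y),\quad w(y)=\frac{|y|\,y}{1+|y|},\qquad\sigma=\mathrm{Id},\qquad h=0,\qquad f=0,\qquad\Phi=x' .
\end{equation}
The derivative of $w$ is bounded and Lipschitz. So (H2.1) and (H5.1) hold, and (H2.2)(1) holds with $G=0$.

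\begin{proposition}\label{sharp}
For the coefficients (\ref{exs}), equation (\ref{mf}) has a unique solution. It is nondegenerate, and its only conjugate time is $1$. System (\ref{ps}) has a unique solution for every $N$, and for large $N$,
$$C^{-1}N^{-1/3}\le r_N\le CN^{-1/3}.$$
\end{proposition}

\begin{proof}
In (\ref{mf}), $Y$ is a constant $y$ with $y=2y+2Jw(y)$. Since $Jw(y)\perp y$, we get $y=0$ and $X=B$. The linearized equation on $[s,2]$ reduces to $y=(2-s)y$, so the only conjugate time is $s=1$. The lower bound on $r_N$ follows from Theorem \ref{th5}(i).

Let $\ep=N^{-1/2}$ and $\beta=\ep\sum_iB^i$, which is a Brownian motion. Write $E_t$ for conditional expectation on $\Omega^N$. The solutions of (\ref{ps}) are given by $Y_t^{N,i}=E_t\xi$, where $\xi\in L^2(\Omega^N;\R^2)$ solves
$$\mathcal A\xi:=\xi-\int_0^2b(E_t\xi)dt=\ep\beta_2 .$$
For two arguments $\xi,\bar\xi$ put
$$\hat\xi=\xi-\bar\xi,\qquad v^2=\frac12E\int_0^2|E_t\hat\xi|^2dt,\qquad\eta=\|\mathcal A\xi-\mathcal A\bar\xi\|_2 .$$
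Since $b$ is Lipschitz, $\|\hat\xi\|_2\le Cv+\eta$.

The derivative of $w$ is symmetric and at least $|y|(1+|y|)^{-1}\mathrm{Id}$. At least half of a segment of length $\mathsf l$ lies at distance $\mathsf l/4$ or more from the origin. Hence
$$\la w(y)-w(\bar y),y-\bar y\ra\ge\frac18\,\frac{|y-\bar y|^3}{1+|y-\bar y|}.$$
The operators $J$ and $JE_t$ are skew-symmetric on $L^2$, and $J^2=-\mathrm{Id}$. The function $u\mapsto u^{3/2}/(1+u^{1/2})$ is convex. Therefore
$$E\la J\mathcal A\xi-J\mathcal A\bar\xi,\hat\xi\ra
=E\int_0^2\la w(E_t\xi)-w(E_t\bar\xi),E_t\hat\xi\ra dt\ge\frac14\,\frac{v^3}{1+v}.$$
The left side is at most $\eta(Cv+\eta)$. It follows that $v\le C(\sqrt\eta+\eta)$, and so
\begin{equation}\label{holder}
\|\xi-\bar\xi\|_2\le C(\sqrt\eta+\eta).
\end{equation}
This gives uniqueness, and it shows that $\|\mathcal A\xi\|_2\to\infty$ as $\|\xi\|_2\to\infty$. A continuous monotone operator on a Hilbert space with this property is onto \cite[Chapter II]{Br}. Applying this to $J\mathcal A$ gives existence.

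For the upper bound, note that the linear part of $\mathcal A$ maps $\int_0^2\alpha_sd\beta_s$ to $\int_0^2(s-1)\alpha_sd\beta_s$. For $\tau\in(0,1]$ take
$$\bar\xi=\ep\int_0^2\frac{1_{\{|s-1|>\tau\}}}{s-1}\,d\beta_s .$$
This variable is Gaussian, and $\|\bar\xi\|_4\le C\ep\tau^{-1/2}$. Since $|w(y)|\le|y|^2$,
$$\|\mathcal A\bar\xi-\ep\beta_2\|_2\le C\big(\ep\sqrt\tau+\ep^2/\tau\big).$$
With $\tau=\ep^{2/3}$ the right side is of order $\ep^{4/3}$. By (\ref{holder}), the solution satisfies
$$\|\xi\|_2\le\|\bar\xi\|_2+C\ep^{2/3}\le C\ep^{2/3}.$$
Finally, $r_N\le C\|\xi\|_2$ by (\ref{doob}).
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{cont}]
We use the method of continuation \cite{PW,LM}. For $\alpha\in[0,1]$ consider
\begin{equation}\label{al}
c=\alpha\Pi_s\Gamma(\xi+\Lambda c)+e .
\end{equation}
Take two solutions, with data $(\xi,e)$ and $(\bar\xi,\bar e)$, and put
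$$\eta=\|\xi-\bar\xi\|_2+\|e-\bar e\|,\qquad\mathsf d=\int_{\T_s}\mathsf d_t\,dt .$$
It\^o's formula for $\la G\hat x,\hat y\ra$ on $[s,T]$, together with (\ref{doob}), gives
\begin{equation}\label{ap1}
\alpha\mathsf d\le C\eta(\|\hat c\|+\eta).
\end{equation}
In case $(1')$, It\^o's formula for $|\hat y|^2$, Young's inequality and Gronwall's lemma give
$$\sup_{t\ge s}E|\hat y_t|^2+E\int_s^T|\hat\zeta_t|^2dt\le C(\alpha\mathsf d+\eta^2).$$
The forward equation and the Lipschitz property then give the same bound for $\sup_{t\ge s}E|\hat x_t|^2$. In case $(2')$ we estimate $\hat x$ first, and then $(\hat y,\hat\zeta)$ by the Lipschitz property. In both cases $\|\hat c\|^2\le C(\alpha\mathsf d+\eta^2)$. With (\ref{ap1}) this yields
\begin{equation}\label{ap2}
\|\hat c\|\le C\eta,
\end{equation}
uniformly in $\alpha$ and $s$.

For $\alpha=0$, equation (\ref{al}) is trivially solvable. Suppose that it is solvable for $\alpha=\alpha_0$ and every $e$. Map $c$ to the solution for $\alpha_0$ with source $e+\alpha_1\Pi_s\Gamma(\xi+\Lambda c)$. By (\ref{ap2}), this map is a contraction whenever $\alpha_1$ is below a positive constant independent of $\alpha_0$. Its fixed point solves (\ref{al}) for $\alpha_0+\alpha_1$. Finitely many steps reach $\alpha=1$.

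In $\cC^N$ we apply It\^o's formula to each particle and average. The martingale part of $\hat y^i$ driven by the other particles is orthogonal to that of $\hat x^i$, so it does not enter (\ref{ap1}). In the estimate of $|\hat y^i|^2$ it appears with a favorable sign. The rest of the proof is unchanged.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BZ} E. Bayraktar, X. Zhang, On non-uniqueness in mean field games, \emph{Proc. Amer. Math. Soc.} 148 (2020).

\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{BC} A. Briani, P. Cardaliaguet, Stable solutions in potential mean field game systems, \emph{NoDEA} 25 (2018).

\bibitem{BDLP} R. Buckdahn, B. Djehiche, J. Li, S. Peng, Mean-field backward stochastic differential equations: A limit approach, \emph{Ann. Probab.} 37 (2009).

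\bibitem{BLP} R. Buckdahn, J. Li, S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, \emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.

\bibitem{CD} R. Carmona, F. Delarue, Mean field forward-backward stochastic differential equations, \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{CDFP} A. Cecchin, P. Dai Pra, M. Fischer, G. Pelino, On the convergence problem in mean field games: A two state model without uniqueness, \emph{SIAM J. Control Optim.} 57 (2019).

\bibitem{D} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002).

\bibitem{DFT} F. Delarue, R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, \emph{Stochastic Process. Appl.} 130 (2020).

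\bibitem{DLR} F. Delarue, D. Lacker, K. Ramanan, From the master equation to mean field game limit theory: A central limit theorem, \emph{Electron. J. Probab.} 24 (2019).

\bibitem{FG} C. Feng, C. Garry, Well-posedness of fully coupled McKean--Vlasov FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203.

\bibitem{GHW} S. Gao, Y. Hu, J. Wen, Sharp propagation of chaos for mean-field backward stochastic differential equations, arXiv:2609.15798.

\bibitem{H} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948).

\bibitem{HZ} M. Huang, M. Zhou, Linear quadratic mean field games: Asymptotic solvability and relation to the fixed point approach, \emph{IEEE Trans. Automat. Control} 65 (2020).

\bibitem{JT} J. Jackson, L. Tangpi, Quantitative convergence for displacement monotone mean field games with controlled volatility, \emph{Math. Oper. Res.} 49 (2024).

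\bibitem{K} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{LT1} M. Lauri\`ere, L. Tangpi, Backward propagation of chaos, arXiv:1911.06835.

\bibitem{LT2} M. Lauri\`ere, L. Tangpi, Convergence of large population games to mean field games with interaction through the controls, arXiv:2004.08351.

\bibitem{LM} W. Li, H. Min, Fully coupled mean-field FBSDEs with jumps and related optimal control problems, arXiv:1812.10254.

\bibitem{NST} M. Nutz, J. San Martin, X. Tan, Convergence to the mean field game limit: A case study, \emph{Ann. Appl. Probab.} 30 (2020).

\bibitem{PST} A. Papapantoleon, A. Saplaouras, S. Theodorakopoulos, Existence, uniqueness and propagation of chaos for general McKean--Vlasov and mean-field BSDEs, arXiv:2408.13758.

\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999).

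\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022).

\end{thebibliography}

\end{document}
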